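# An Explicit Barrier of Optimal Order for Convexifying Spectral Sets in Normal Decomposition Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao showed that the closed convex hull of a spectral set is, up to closure, the projection of $\{(x,\mu):\mu\in\mathcal D,\ \lambda(x)-\mu\in\mathcal K^\circ\}$ for a convex set $\mathcal D\subseteq\mathbb R^n$. For every normal decomposition system and every Euclidean Jordan algebra, we construct a self-concordant barrier for the relation $\lambda(x)-\mu\in\mathcal K^\circ$, jointly in $x$ and $\mu$. Its parameter is $O(n)$ and is optimal up to an absolute constant. Any $\nu$-barrier for $\mathcal D$ therefore gives a $(\nu+O(n))$-barrier for the lifted convexification. For symmetric matrices, the standard semidefinite lift gives $\nu+\Theta(n^2)$. The barrier is an explicit saddle-point formula in $O(n)$ scalars, plus two one-dimensional integrals for each factor of type D. No bound in terms of $n$ holds in general FTvN systems.

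## 1. Spectral Sets

Let $\mathbb E$ be a Euclidean space and let $\mathcal K\subseteq\mathbb R^n$ be a closed convex cone that spans $\mathbb R^n$. A map $\lambda:\mathbb E\to\mathcal K$ is a *spectral map*, and defines a Fan–Theobald–von Neumann (FTvN) system [Gow19], when

- (P1) $\langle x,y\rangle\le\langle\lambda(x),\lambda(y)\rangle$ for all $x,y$, and
- (P2) for each $y$, every fibre $\lambda^{-1}(\mu)$ with $\mu\in\mathcal K$ contains an $x$ that gives equality.

Suppose $\mathcal C\subseteq\mathbb R^n$ meets $\mathcal K$. Put $\mathcal S:=\lambda^{-1}(\mathcal C)$ and $\mathcal D:=\operatorname{clconv}(\mathcal C\cap\mathcal K)$. Zhao [Zha24, Theorem 3.2] proved that
$$\operatorname{clconv}\mathcal S=\operatorname{cl}\{x:(x,\mu)\in\mathcal N\text{ for some }\mu\in\mathcal D\},\qquad \mathcal N:=\{(x,\mu):\lambda(x)-\mu\in\mathcal K^\circ\}.\tag{PC}$$
Here $\mathcal K^\circ$ is the polar cone. We call the closed convex cone $\mathcal N$ the *majorization cone*. We write $r:=n-\dim(\mathcal K\cap-\mathcal K)$.

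## 2. Spectral Maps of Lie Type

Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be a Cartan decomposition of a real reductive Lie algebra. Fix an inner product for which $\mathfrak k\perp\mathfrak p$, $\operatorname{ad}\mathfrak k$ is skew and $\operatorname{ad}\mathfrak p$ is symmetric. Let $\mathfrak a\subseteq\mathfrak p$ be maximal abelian, and let $W$ be any finite reflection group on $\mathfrak a$ that contains the Weyl group.

**Definition 1 (Lie Type).** The map $\lambda$ is of *Lie type* if $\mathbb E=\mathfrak p$, $\mathbb R^n=\mathfrak a$, $\mathcal K$ is a chamber of $W$, $\lambda$ is invariant under $\exp\operatorname{ad}\mathfrak k$, and $\lambda(x)\in Wx$ for $x\in\mathfrak a$.

| $\lambda$ | type of $W$ |
|---|---|
| reordering; eigenvalues on $\mathbb S^n$, $\mathbb H^n$ or a Euclidean Jordan algebra | $A_{n-1}$ |
| absolute reordering; singular values | $B_n$ |
| signed singular values on $\mathbb R^{n\times n}$ | $D_n$ |

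Every normal decomposition system [Lew96], with group $G$, is of Lie type. Indeed, on $\mathfrak a:=\operatorname{span}\mathcal K$ the map $\lambda$ comes from a finite reflection group [LT26, Theorem 3.2 and its consequences]. By (P1), $\mathfrak a$ is orthogonal to the $G$-orbits. By Sard's theorem it is the whole normal space of some orbit, so the identity component of $G$ acts polarly. Such an action has the same orbits as some $\exp\operatorname{ad}\mathfrak k$ on $\mathfrak p$ [Dad85].

## 3. Motivation

A *$\nu$-barrier* for a closed convex set is a convex $C^3$ function $F$ on its relative interior that tends to $+\infty$ at the relative boundary and satisfies
$$|D^3F[h]^3|\le2\,(D^2F[h]^2)^{3/2},\qquad (DF[h])^2\le\nu\,D^2F[h]^2 .$$
With such a barrier, path following reduces the duality gap by a factor $\varepsilon$ in $O(\sqrt\nu\log(1/\varepsilon))$ Newton steps [NN94]. Since one convexifies $\mathcal S$ in order to optimize over it, (PC) leads to the question

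$$\boxed{\text{a barrier for }\mathcal D\quad\Rightarrow\quad\text{a barrier for }\operatorname{clconv}\mathcal S,\text{ at what cost?}}$$

The set $\mathcal D$ has no symmetry, so composing its barrier with $\lambda$ does not work. We need a barrier for $\mathcal N$ in which **the spectrum $\mu$ is a variable**.

## 4. Existing Results

The published results that we know of are the following.

- For eigenvalues on $\mathbb S^n$, one lifts each Ky Fan inequality separately [NN94; BN01; SP15]. This gives linear matrix inequalities of total size about $2n^2$ [SS20, Theorem 4.2]. The barrier parameter is $\Theta(n^2)$, and there are $\Theta(n^3)$ new variables.
- For reordering, sorting networks give lifts of size $O(n\log n)$, and no linear programming lift has smaller order [Goe15].
- For Cartan decompositions, convex hulls of orbits are spectrahedra [KS20], but their size can be exponential. For $\operatorname{conv}SO(n)$ with $n\ge4$, the minimum size is $2^{n-1}+2n$ [SPW15].
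- General-purpose barriers [NN94; BE19; SZ26] have parameter bounds at least proportional to the number of variables, which is $\Theta(n^2)$ for matrices.
- Parameter $O(n)$ is known for separable barriers [PS07] and for epigraphs of certain spectral functions [CKV23].

## 5. Main Contribution

For spectral maps of Lie type, we answer the boxed question up to an absolute constant.

- The cone $\mathcal N$ has an explicit barrier with parameter $O(r)$, whatever the dimension of $\mathbb E$ (Theorem 1).
- For every feasible $\mathcal C$, the lift in (PC) adds only $O(r)$ to the barrier parameter of $\mathcal D$ (Theorem 2).
- Both statements fail in some FTvN systems with $n=2$ (Section 10).

The idea is to replace each eigenvalue by a random variable with the same mean and to reward its Rényi entropy. One such term smooths all Ky Fan inequalities at once. The difficulty is that the thresholds in these inequalities move with $\mu$, and Lemma 2 handles this.

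The construction draws on the universal and entropic barriers [Gül96; BE19], on convexity in quantile coordinates [McC97], and on self-concordant convex–concave functions [Nem99]. We do not compute the absolute constants.

## 6. First Main Result

For $t_1>\dots>t_m$ and $w\in\mathbb R^m_{++}$, put $B:=\sum_kw_k$ and
$$\ell(z):=a-yz+\sum_{k=1}^mw_k|z-t_k| .$$
Call $(a,y)$ *admissible* if $\ell>0$ on $\mathbb R$ and $|y|<B$. In that case
$$I(a,y,w,t):=\int_{\mathbb R}\frac{dz}{\ell(z)^2}=\frac1{(B-y)\ell(t_1)}+\sum_{k<m}\frac{t_k-t_{k+1}}{\ell(t_k)\ell(t_{k+1})}+\frac1{(B+y)\ell(t_m)}$$
is a rational function. On the interior of the cone
$$\mathcal U:=\Big\{(x,t,c)\in\mathbb R^N\times\mathbb R^m\times\mathbb R^m:\ t_1\ge\dots\ge t_m,\ \ s_k:=c_k-\sum_i|x_i-t_k|\ge0\ \ \forall k\Big\}$$
define
$$F(x,t,c):=\max_{w,\,(a_i,y_i)}\Big\{\sum_{i=1}^N\big[x_iy_i-a_i-\log I(a_i,y_i,w,t)\big]-\langle w,c\rangle+\sum_k\log w_k\Big\}-\sum_{k<m}\log(t_k-t_{k+1}).\tag{1}$$
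For $m<N$, put
$$f_{N,m}(x,\tau):=\min_tF(x,t,c),\qquad\text{where } c_k=2\tau_k+(N-2k)t_k-\sum_ix_i.\tag{2}$$
For a pointed closed convex cone $Q$ with nonempty interior, let $\chi_Q(v):=\log\int_{Q^*}e^{-\langle v,u\rangle}du$.

Split $\mathfrak a=\mathfrak a_0\oplus\mathfrak a_1\oplus\cdots$ into the fixed space of $W$ and its irreducible factors. Each simple ideal of $\mathfrak g$ has all its roots in one factor. Hence $\mathbb E$ and $\lambda$ split accordingly, and $\mathcal N=\{x_0=\mu_0\}\times\prod_{j\ge1}\mathcal N_j$.

In a factor of rank $d$, let $\varpi_k$ be the generators of the chamber and put $\tau_k:=\langle\varpi_k,\mu\rangle$. The part of $\mathcal N_j$ with $x\in\mathfrak a_j$ is the polyhedral cone
$$\mathcal N^{\mathfrak a}_j=\{(x,\tau):\ \max_{g\in W}\langle\varpi_k,gx\rangle\le\tau_k\ \ \forall k\}.$$
In the classical types we normalize $\tau_k=\mu_1+\dots+\mu_k$, except that in type $D_d$ the last two are $\tau_\pm=\mu_1+\dots+\mu_{d-1}\pm\mu_d$. Define $f_j$ as follows.

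| type | $f_j$ |
|---|---|
| $A_d$ | $f_{d+1,d}(x,\tau)$ |
| $B_d$ | $f_{2d,d}((x,-x),\tau)$ |
| $D_d$, $d\ge4$ | $f_{2d,d-2}((x,-x),\tau_1,\dots,\tau_{d-2})+\chi_{Q_+}(x,\tau_+)+\chi_{Q_-}(x,\tau_-)$ |
| all others (then $d\le8$) | $\chi_{\mathcal N_j^{\mathfrak a}}$, the logarithm of a rational function |

Here $Q_\pm:=\{(x,\tau):\langle\epsilon,x\rangle\le\tau\text{ for all sign vectors }\epsilon\text{ with }\prod_i\epsilon_i=\pm1\}$. The dual cone is a cone over a half-cube, which is a cube with $2^{d-1}$ corner simplices removed. Therefore $\chi_{Q_\pm}(x,\tau)=\log\int_0^\infty\rho^de^{-\rho\tau}Z_\pm(\rho x)\,d\rho$, where
$$Z_\pm(y)=\prod_i\frac{2\sinh y_i}{y_i}-2^{d-1}\!\!\int_{u\ge0,\ \sum u_i\le2}\Big(\prod_i\cosh\big(y_i(1-u_i)\big)\mp\prod_i\sinh\big(y_i(1-u_i)\big)\Big)du .$$
The last integral is a convolution of exponentials, so it is an elementary function.

**Theorem 1 (Barrier for the Majorization Cone).** *There is an absolute constant $C$ such that, for every spectral map of Lie type,*
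$$\Phi(x,\mu):=\sum_{j\ge1}\Phi_j(x_j,\mu_j),\qquad\Phi_j(x_j,\mu_j):=C\,f_j(\lambda(x_j),\mu_j),$$
*is a logarithmically homogeneous barrier for $\mathcal N$ with parameter at most $6Cr$. Every barrier for $\mathcal N$ has parameter at least $r$.*

An interior-point method can keep the thresholds $t$ as $O(n)$ extra variables, and the proof below covers this version too. For eigenvalues and singular values, the only task beyond a spectral decomposition is then the maximization in (1).

**Proposition 1 (Evaluation).** *Scale $(x,t,c)\in\operatorname{int}\mathcal U$ so that $\max_kc_k=1$, and let $s:=\min_ks_k$. From an explicit starting point, the damped Newton method solves the maximization in (1) to accuracy $\varepsilon$ in $O(m+N\log(2N/s)+\log\log(1/\varepsilon))$ steps. Each step takes $O((N+m)^3)$ arithmetic operations.*

## 7. Proofs

We write $A\lesssim A'$ when $A$ is at most an absolute constant times $A'$. Suppose a convex function is logarithmically homogeneous of degree $\nu$, blows up at the boundary, and satisfies
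$$|D^3F[h]^3|\lesssim(D^2F[h]^2)^{3/2}.\tag{SC}$$
Then $CF$ is a $C\nu$-barrier for an absolute constant $C$. We also use three standard facts.

- **(B1)** Barriers may be added when their domains meet, and the parameters add. They may be restricted to an affine subspace that meets the domain. Minimizing over variables with bounded fibres gives a barrier for the projection, with the same parameter [NN94].
- **(B2)** Let $f$ be convex, blow up at the boundary, and satisfy (SC) with constant $2$. Put $\varrho=\|h\|_x:=(D^2f(x)[h]^2)^{1/2}$. If $\varrho<1$, then $x+h$ is in the domain, and the Hessians at $x$ and $x+h$ agree within factors $(1-\varrho)^{\pm2}$. Whenever $x+h$ is in the domain [Nes18, §5.1],
$$\langle\nabla f(x+h)-\nabla f(x),h\rangle\ge\frac{\varrho^2}{1+\varrho},\qquad f(x+h)\ge f(x)+\langle\nabla f(x),h\rangle+\varrho-\log(1+\varrho).$$
- **(B3)** The function $\chi_Q$ is a $(\dim Q)$-barrier for $Q$ [Gül96; BE19].

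### 7.1 One Eigenvalue

Let $(a,y,w,t)$ move smoothly. Dots denote derivatives in time, and primes denote derivatives in $z$. Put
$$\omega:=\max_k\Big\{\frac{|\dot w_k|}{w_k},\frac{|\dot t_k-\dot t_{k+1}|}{t_k-t_{k+1}}\Big\},\quad\sigma_k(z):=\operatorname{sign}(z-t_k),\quad b:=\sum_k\dot w_k\sigma_k,\quad\pi(g):=\frac1I\int\frac g{\ell^2}.$$
Let $\theta$ be the piecewise linear interpolant of $\theta(t_k)=\dot t_k$, constant outside $[t_m,t_1]$. Then $|\theta'|\le\omega$. The function $L:=\dot\ell+\theta\ell'$ is continuous and piecewise linear, with $L'=b-\dot y+\theta'\ell'$.

**Lemma 1 (From Mean Square to Supremum).** $\ \sup|L/\ell|\lesssim\omega+\pi\big((L/\ell)^2\big)^{1/2}$.

*Proof.* Each jump of $b$ is at most $\omega$ times the corresponding jump of $\ell'$ in absolute value. Since $\ell'$ increases from a negative to a positive value, $|b-b_0|\le\omega|\ell'|$ for some constant $b_0$. Integrating $L'$ from a minimizer of $\ell$ gives $L=A+R$, with $A$ affine and $|R|\le2\omega\ell$. It remains to show that $\sup|A/\ell|\lesssim\pi((A/\ell)^2)^{1/2}$.

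The planar set $\Gamma:=\operatorname{cl}\{(u,v):v>0,\ v\ell(u/v)\le1\}$ is convex and compact. It is parametrized by $\rho\,(z,1)/\ell(z)$ with $0\le\rho\le1$, and the area element is $\rho\,\ell^{-2}d\rho\,dz$. Homogenizing $A$ gives a linear form. Its maximum modulus on $\Gamma$ is $M=\sup|A/\ell|$, and its mean square on $\Gamma$ is $\frac12\pi((A/\ell)^2)$. Shrink $\Gamma$ by the factor $1/4$ toward a point where $M$ is attained. On this copy the form has modulus at least $M/2$, so its mean square on $\Gamma$ is at least $M^2/64$. ∎

For $x\in\mathbb R$, define
$$\varphi(x,t,w):=\max_{a,y}\{xy-a-\log I\}.$$
Along a line in $(a,y,w)$, with $v=\dot\ell/\ell$, we have
$$D^2\log I=6\pi(v^2)-4\pi(v)^2\ge2\pi(v^2).\tag{3}$$
Moreover, $I\to\infty$ at the boundary of the admissible set, and $I$ decays only like $1/a$ as $a\to\infty$. So the maximizer exists and is nondegenerate, and $\varphi$ is analytic.

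**Lemma 2 (Moving Thresholds).** *The function $\varphi$ is convex in $(x,t)$ and concave in $w$. For a direction $\zeta=(\dot x,\dot t,\dot w)$, put*
$$Q:=D^2_{(x,t)}\varphi[(\dot x,\dot t)]^2-D^2_w\varphi[\dot w]^2 .$$
*Then $|D^3\varphi[\zeta]^3|\lesssim(\omega+Q^{1/2})\,Q$.*

*Proof.* Move along the line with direction $\zeta$, with time $s$, and let $(a,y)$ follow the maximizer. The optimality conditions say that $p:=2\ell^{-3}/I$ is a probability density with mean $x$. The envelope theorem gives
$$\dot\varphi=y\dot x+\sum_k\dot w_k\int|z-t_k|\,p-\sum_kw_k\dot t_k\int\sigma_k\,p.\tag{4}$$

*Step 1: the velocity of the quantiles.* Define $V$ by $p(z)V(z)=-\int_{-\infty}^z\dot p$. It is continuous in $z$ and linear in $\zeta$. Put
$$u:=V-\theta,\qquad e_k:=u(t_k)=V(t_k)-\dot t_k,\qquad\kappa_k:=2w_kp(t_k),\qquad\eta:=\dot I/I .$$
The equation $\dot p+(pV)'=0$ can be written in two ways:
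$$\tfrac13\ell\,(V'-\eta)=\dot\ell+\ell'V=L+\ell'u,\qquad (pu)'=p\,(3L/\ell+\eta-\theta').\tag{5}$$
If $\ell'(z)>0$, convexity gives $\int_z^\infty\ell^{-3}\le1/(2\ell'(z)\ell(z)^2)$. The mirror bound holds if $\ell'(z)<0$. Integrating the second equation of (5) over the appropriate tail gives $|\ell'u/\ell|\le\frac12\sup|3L/\ell+\eta-\theta'|$. The first equation then yields
$$\sup|V'|\lesssim\sup|L/\ell|+|\eta|+\omega<\infty.\tag{6}$$
Thus $V$ is Lipschitz. Since $p=O(|z|^{-3})$, all boundary terms below vanish. In particular, $\int Vp=\dot x$.

*Step 2: the second derivative.* For Lipschitz $U$, integration by parts gives $\int\ell'Up=2\pi(U\ell'/\ell)=\pi(U')$. Together with (5) and $\eta=-2\pi(\dot\ell/\ell)$, this shows that $\eta=\pi(V')$.

Differentiate the first equation of (5) in the sense of distributions:
$$\tfrac13\big(\ell(V'-\eta)\big)'=b-\dot y+\ell'V'+2\sum_kw_ke_k\,\delta_{t_k}.$$
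Test this against $pU$, using $\ell p'=-3\ell'p$. With $\mathcal E(V,U):=\frac23\pi(V'U')+\frac13\pi(V')\pi(U')$, the result is
$$\mathcal E(V,U)+\sum_k\kappa_ke_kU(t_k)+\int bUp=\dot y\int Up.\tag{7}$$
We also have
$$\frac d{ds}\int|z-t_k|\,p=\int\sigma_k(V-\dot t_k)\,p,\qquad\frac d{ds}\int\sigma_k\,p=2p(t_k)e_k .$$
Differentiate (4), and eliminate $\dot y\dot x$ by taking $U=V$ in (7). This gives $\ddot\varphi=J(V)$, where
$$J(U):=\mathcal E(U,U)+\sum_k\kappa_k\big(U(t_k)-\dot t_k\big)^2+2\sum_k\dot w_k\int\sigma_k(U-\dot t_k)\,p .$$
The functional $J$ is convex, and (7) is its optimality condition under the constraint $\int Up=\dot x$. Hence
$$\ddot\varphi=\min\Big\{J(U):U\text{ Lipschitz},\ \int Up=\dot x\Big\}.\tag{8}$$

Let $q:=\mathcal E(V,V)+\sum_k\kappa_ke_k^2$. This is a nonnegative quadratic form in $\zeta$. If $\dot w=0$, then $\ddot\varphi=q$. If $(\dot x,\dot t)=0$, then (7) gives $\ddot\varphi=-q$. This proves the convexity and the concavity, and it shows that $q\le2Q$ for every $\zeta$.

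*Step 3: pointwise bounds.* Put $\Lambda:=\omega+Q^{1/2}$ and $X^2:=\pi((u\ell'/\ell)^2)$. Integrating by parts with $\ell'\ell^{-4}=-\frac13(\ell^{-3})'$ gives
$$X^2=\tfrac23\,\pi(u'\,u\ell'/\ell)+\tfrac16\sum_k\kappa_ke_k^2 .$$
Since $\pi(u'^2)\lesssim q+\omega^2$, it follows that $X\lesssim\Lambda$. Also $|\eta|=|\pi(V')|\lesssim\Lambda$. So (5) gives $\pi((L/\ell)^2)\lesssim\Lambda^2$, and Lemma 1 gives $\sup|L/\ell|\lesssim\Lambda$. Using (6), we obtain
$$\sup|V'|\lesssim\Lambda,\qquad\Big|\frac{\dot\kappa_k}{\kappa_k}\Big|=\Big|\frac{\dot w_k}{w_k}-3\frac{L(t_k)}{\ell(t_k)}-\eta\Big|\lesssim\Lambda.\tag{9}$$
These bounds hold at every time, and $\Lambda$ is continuous in time.

*Step 4: the third derivative.* Subscripts $s$ now indicate time. Let $T_s$ be the increasing map that carries $p_0$ to $p_s$. It is $C^1$ in $(s,z)$, and $\partial_sT_s=V_s\circ T_s$. The function $U_s:=V_0\circ T_s^{-1}$ is feasible in (8) at time $s$. Hence $\ddot\varphi(s)\le J_s(U_s)$, with equality at $s=0$. We estimate the change in each term of $J$, up to errors $o(s)$.

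- By (9) and Grönwall's inequality, $T_s'=1+O(\Lambda s)$ uniformly in $z$. Since $\pi_s$ has density proportional to $p_s^{2/3}$, its pullback by $T_s$ is proportional to $(T_s')^{1/3}\pi_0$. Also $U_s'\circ T_s=V_0'/T_s'$. So the first term changes by $O(\Lambda qs)$.
- Let $z_k(s):=T_s^{-1}(t_k+s\dot t_k)$, so that $\dot z_k(0)=-e_k$. Then $V_0(z_k(s))-\dot t_k=e_k(1+O(\Lambda s))$. By (9), the second term changes by $O(\Lambda qs)$.
- The third term equals $2\sum_k\dot w_k\int\operatorname{sign}(z-z_k(s))(V_0-\dot t_k)\,p_0$. Its derivative at $0$ is $4\sum_k\dot w_kp(t_k)e_k^2$, which has modulus at most $2\omega q$.

Thus $\ddot\varphi(s)-\ddot\varphi(0)\le O(\Lambda q)|s|+o(s)$ for both signs of $s$. Since $\varphi$ is smooth, $|D^3\varphi[\zeta]^3|\lesssim\Lambda q\le2\Lambda Q$. ∎

### 7.2 All Eigenvalues

**Lemma 3 (Barrier for $\mathcal U$).** *The function $F$ is analytic and convex on $\operatorname{int}\mathcal U$, and symmetric in $x$. It is logarithmically homogeneous of degree $N+2m-1$, blows up at the boundary, and satisfies (SC).*

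*Proof.* Put $d_k:=t_k-t_{k+1}$ and $\varphi_0(z):=\sum_kw_k|z-t_k|$. Then $F=\max_wG-\sum_k\log d_k$, where
$$G:=\sum_i\varphi(x_i,t,w)-\langle w,c\rangle+\sum_k\log w_k .$$

*Attainment.* We have $x_iy-a=\varphi_0(x_i)-\ell(x_i)$. As $\ell$ is $2B$-Lipschitz, $I\ge1/(B\ell(x_i))$. Hence $\varphi(x_i,t,w)\le\varphi_0(x_i)+\log B$, and
$$G\le-\sum_kw_ks_k+N\log B+\sum_k\log w_k.\tag{10}$$
So the maximum over $w$ is attained. It is nondegenerate by Lemma 2, and therefore $F$ is analytic.

*Boundary behaviour.* Take $w_k=1+1/s_k$. Let $y_i$ be a subgradient of the convex function $\varphi_0(z)-|z-t_1|$ at $x_i$, and choose $a_i$ so that $\ell(x_i)=1+|x_i-t_1|$. Then $\ell(z)\ge1+|z-t_1|$, so $I\le2$. At this point the expression in braces in (1) is at least
$$-\sum_k\log s_k-\sum_k(1+s_k)-\sum_i\big(2+|x_i-t_1|\big).\tag{11}$$
Hence $F$ blows up at the boundary.

*Symmetry and homogeneity.* Symmetry is clear. The degree follows from $\varphi(\rho x,\rho t,w/\rho)=\varphi(x,t,w)-\log\rho$.

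*Self-concordance.* Take a direction $h=(\dot x,\dot t,\dot c)$, and let $\dot w$ be the velocity of the maximizer. Differentiating $\nabla_wG=0$ shows that the second and third derivatives of $\max_wG$ along $h$ are $G_{hh}-G_{ww}[\dot w]^2$ and $D^3G[(h,\dot w)]^3$. Let $Q_i$ be the quantity of Lemma 2 at $x_i$. Then
$$\varrho^2:=D^2F[h]^2=\sum_iQ_i+\sum_k(\dot w_k/w_k)^2+\sum_k(\dot d_k/d_k)^2 .$$
In particular, $\omega\le\varrho$ and $Q_i^{1/2}\le\varrho$. Lemma 2 now gives
$$|D^3F[h]^3|\lesssim\sum_i(\omega+Q_i^{1/2})Q_i+\varrho^3\lesssim\varrho^3.\qquad∎$$

*Proof of Proposition 1.* Fix $(x,t,c)$. In the notation of (3), $|D^3\log I|\lesssim\sup|v|\,\pi(v^2)$. Lemma 1 with $\dot t=0$ gives $\sup|v|\lesssim\omega+\pi(v^2)^{1/2}$. Summing as above, the negative of the objective in (1) satisfies (SC). It also blows up at the boundary of its domain.

In (10), use $B\le\sum_kw_ks_k/s$. This bounds the optimal value by $N\log(2N/s)-\sum_k\log s_k$. By (11), the point chosen above is within $2m+3N+N\log(2N/s)$ of the optimal value. The damped Newton method needs $O(\text{initial gap}+\log\log(1/\varepsilon))$ steps [Nes18, §5.2], and each step forms and solves a linear system of order $2N+m$. ∎

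### 7.3 From $\mathfrak a$ to $\mathbb E$

Whether self-concordance survives composition with $\lambda$ is a question of Tunçel. Peña and Sendov [PS07] proved this, up to a constant, for separable functions on $\mathbb S^n$. Our functions are not separable, so we prove the form that we need.

**Lemma 4 (Lifting).** *Let $f(x,v)$ be a smooth convex function on an open convex subset of $\mathfrak a\times\mathbb R^k$. Suppose that it is $W$-invariant in $x$, blows up at the boundary, and satisfies (SC). Then $\hat f(x,v):=f(\lambda(x),v)$ is smooth, has positive semidefinite Hessian, and satisfies (SC).*

*Proof.* Absorb $v$ into the centre of $\mathfrak g$, and scale $f$ so that (B2) applies. Smooth Weyl-invariant functions on $\mathfrak a$ have smooth invariant extensions to $\mathfrak p$ [Dad82]. So it suffices to work at a point $x$ of an open Weyl chamber.

For a positive root $\alpha$, let $\hat\alpha$ be its unit vector and $s_\alpha$ its reflection. Put
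$$x_\alpha:=\langle\hat\alpha,x\rangle>0,\qquad y_\alpha:=\langle\hat\alpha,\nabla f(x)\rangle,\qquad a_\alpha:=y_\alpha/x_\alpha,\qquad\Delta_\alpha:=x_\alpha y_\alpha .$$
On the wall of $\alpha$ the gradient is orthogonal to $\alpha$, so
$$a_\alpha=\int_0^1D^2f(x-\rho x_\alpha\hat\alpha)[\hat\alpha]^2\,d\rho\ \ge0.\tag{12}$$
Applying (B2) to $x$ and $s_\alpha x$ gives
$$\|x-s_\alpha x\|_x\lesssim\sqrt{\Delta_\alpha}+\Delta_\alpha,\qquad\text{equivalently}\qquad\|\hat\alpha\|_x\lesssim\sqrt{a_\alpha}+y_\alpha.\tag{13}$$
Below, $c$ is a sufficiently small absolute constant.

*Claim 1: $|\partial_ha_\alpha|\lesssim\|h\|_x\,a_\alpha$ for $h\in\mathfrak a$.*

Suppose first that the wall contains a point within $\|\cdot\|_x$-distance $c$ of $x$. The Hessian there is $s_\alpha$-invariant, so $\|\langle\hat\alpha,h\rangle\hat\alpha\|_x\lesssim\|h\|_x$ for all $h$. In particular, the segment in (12) has length $O(c)$. Differentiating (12) proves the claim.

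Otherwise, $|\langle\hat\alpha,h\rangle|\le x_\alpha\|h\|_x/c$ for all $h$. Taking $h=\hat\alpha$ and using (13) gives $\Delta_\alpha\gtrsim1$, and hence $\|\hat\alpha\|_x\lesssim y_\alpha$. Thus $|\partial_hx_\alpha|\lesssim x_\alpha\|h\|_x$ and $|\partial_hy_\alpha|\lesssim y_\alpha\|h\|_x$, which proves the claim.

*Claim 2: if $\beta$, $\gamma$ and $\alpha=\beta+\gamma$ are positive roots, then $|a_\beta-a_\gamma|\lesssim\sqrt{\Delta_\alpha a_\beta a_\gamma}$.*

We may assume $\beta\neq\gamma$. The three roots have comparable lengths, so $x_\beta,x_\gamma\lesssim x_\alpha$ and $y_\beta,y_\gamma\lesssim y_\alpha$. Their reflections generate a group of order at most $12$, which acts irreducibly on their plane.

Suppose $\Delta_\alpha\le c$. By (13), the orbit of $x$ under this group lies within distance $O(\sqrt{\Delta_\alpha})$ of $x$. At the barycentre of the orbit, the Hessian on the plane is a scalar $\bar a$. By (12) and (B2), both $a_\beta$ and $a_\gamma$ equal $\bar a(1+O(\sqrt{\Delta_\alpha}))$, as required.

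Suppose $\Delta_\alpha>c$. By symmetry it suffices to show that $a_\beta\lesssim\Delta_\alpha a_\gamma$. We prove that
$$a_\beta\lesssim\rho^2+y_\beta\rho\qquad\text{for every }\rho>\sqrt{a_\gamma}+y_\gamma.\tag{14}$$
This gives $a_\beta\lesssim\Delta_\alpha a_\gamma+\sqrt{\Delta_\alpha a_\beta a_\gamma}$, which is enough.

If $x_\beta\ge c/\rho$, then (14) is immediate. Assume $x_\beta<\delta:=c/\rho$, and note that $\|\hat\gamma\|_x\lesssim\rho$ by (13).

- If $\beta\not\perp\gamma$, moving from $x$ along $\hat\gamma$ reaches the wall of $\beta$ within distance $O(c)$. There $\hat\gamma$ and $s_\beta\hat\gamma$ have equal local norms. Their difference is comparable to $\hat\beta$, so $\|\delta\hat\beta\|_x=O(c)$.
- If $\beta\perp\gamma$, then $|\beta|=|\gamma|$, and the group consists of the signed permutations of $\hat\beta$ and $\hat\gamma$. The vector $(x_\beta+\delta,x_\gamma)$ is weakly majorized by $(x_\beta,x_\gamma+2\delta)$. Hence $f(x+\delta\hat\beta)\le f(x+2\delta\hat\gamma)\le f(x)+O(c)$. Since $y_\beta\ge0$, (B2) gives $\|\delta\hat\beta\|_x=O(\sqrt c)$.

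In both cases $\|\delta\hat\beta\|_x\le\frac12$. Now (12) gives $a_\beta\lesssim\delta^{-2}\lesssim\rho^2$, which proves (14).

*The derivatives of $\hat f$.* Write a direction as $H=h+\sum_\alpha u_\alpha$ in the root space decomposition $\mathfrak p=\mathfrak a\oplus\bigoplus_\alpha\mathfrak p_\alpha$ [Hel78]. Choose $\xi_\alpha\in\mathfrak k_\alpha$ with $|\xi_\alpha|=|u_\alpha|$ and $[\xi_\alpha,z]=\alpha(z)u_\alpha$ for $z\in\mathfrak a$. Equivariance of the gradient shows that the Hessian acts on $\mathfrak p_\alpha$ as the scalar $a_\alpha$. With $g_\alpha:=\sqrt{a_\alpha}\,|u_\alpha|$, we get
$$D^2\hat f[H]^2=\|h\|_x^2+\sum_\alpha g_\alpha^2,\qquad D^3\hat f[H]^3=D^3f[h]^3+3\sum_\alpha(\partial_ha_\alpha)|u_\alpha|^2+D^3\hat f\Big[\sum_\alpha u_\alpha\Big]^3 .$$
Claim 1 bounds the middle term. For the last term, invariance of the Hessian gives
$$\alpha(x)\,D^3\hat f[u_\alpha,u_\beta,u_\gamma]=(a_\beta-a_\gamma)\,\langle[\xi_\alpha,u_\beta],u_\gamma\rangle .$$
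This vanishes unless one root is the sum of the other two, say $\alpha=\beta+\gamma$. The element $u_\beta$ is conjugate into $\mathfrak a$ within its simple ideal, so $\|\operatorname{ad}u_\beta\|\lesssim|\alpha||u_\beta|$. Claim 2 therefore gives $|D^3\hat f[u_\alpha,u_\beta,u_\gamma]|\lesssim g_\alpha g_\beta g_\gamma$.

It remains to check that $\sum_{\alpha=\beta+\gamma}g_\alpha g_\beta g_\gamma\lesssim(\sum_\alpha g_\alpha^2)^{3/2}$ in each irreducible root system. The exceptional systems have boundedly many roots. In a classical system, every root has the form $\pm e_i\pm e_j$, where $e_0:=0$ and $i=j$ is allowed. The three roots in a term have index pairs $\{i,j\}$, $\{j,k\}$ and $\{k,i\}$. Let $M_{ij}$ be the sum of $g_\alpha$ over the at most two positive roots with index pair $\{i,j\}$. Then the sum is $\lesssim\operatorname{tr}M^3\le\|M\|_F^3$, as required. ∎

### 7.4 Proof of Theorem 1

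The sum of the $k$ largest entries of $x\in\mathbb R^N$ equals $\min_t\{kt+\sum_i(x_i-t)_+\}$. The minimum is attained at the $k$-th largest entry, so the minimizers for different $k$ can be taken in decreasing order. With $c_k$ as in (2), the inequality $kt_k+\sum_i(x_i-t_k)_+\le\tau_k$ is exactly $s_k\ge0$.

Hence projecting $\mathcal U$ along $t$ gives the cone on which the sum of the $k$ largest entries is at most $\tau_k$ for all $k\le m$. The fibres are bounded because $m<N$. By Lemma 3 and (B1), a constant multiple of $f_{N,m}$ is a smooth symmetric barrier for this cone.

Together with (B3), this shows that each $f_j$ is a $W$-invariant function on $\operatorname{int}\mathcal N_j^{\mathfrak a}$ that satisfies the hypotheses of Lemma 4. The degrees of homogeneity in the four rows of the table are $3d$, $4d-1$, $6d-3$ and $2d$. So for a large absolute constant $C$, each $\Phi_j$ is a $6Cd$-barrier for $\mathcal N_j$. The ranks $d$ add up to $r$.

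For the lower bound, the section $x=0$ meets $\operatorname{ri}\mathcal N$ and is a simplicial cone of dimension $r$. Such a cone has no barrier with parameter below $r$ [NN94, Proposition 2.3.6]. ∎

## 8. The Second Main Result

**Theorem 2 (Barrier for Any Feasible $\mathcal C$).** *Let $\lambda$ be of Lie type, let $\mathcal C\cap\mathcal K\ne\emptyset$, and let $\psi$ be a $\nu$-barrier for $\mathcal D$. Put*
$$\Psi(x,\mu):=\psi(\mu)+\sum_{j\ge1:\ \mathfrak a_j\not\perp\mathcal D}\Phi_j(x_j,\mu_j).$$

1. *$\Psi$ is a $(\nu+6Cr)$-barrier for the lift $\mathcal L:=\{(x,\mu)\in\mathcal N:\mu\in\mathcal D\}$.*
2. *Suppose $\mathcal D$ has no nonzero recession direction in $-\mathcal K^\circ$, which holds if $\mathcal D$ is bounded. Then $x\mapsto\min_\mu\Psi(x,\mu)$ is a $(\nu+6Cr)$-barrier for $\operatorname{clconv}\mathcal S$.*
3. *If $\mathcal C$ is a single interior point of $\mathcal K$, then every barrier for $\operatorname{clconv}\mathcal S$ has parameter at least $r$.*

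*Proof.* Two nonzero vectors in an irreducible chamber have positive inner product. If $\mathfrak a_j\perp\mathcal D$, the constraints in factor $j$ therefore reduce to $x_j=0$.

Choose $\mu\in\operatorname{ri}\mathcal D$ with $\mu_j\ne0$ in all the remaining factors. Take $x_0=\mu_0$ and $x_j=0$ for $j\ge1$. By the same fact, $(x_j,\mu_j)\in\operatorname{int}\mathcal N_j$ in those factors. Part 1 follows from (B1).

In part 2, the fibres of $\mathcal L$ over $x$ have trivial recession cone. So they are bounded and the projection is closed. Now apply (B1) and (PC).

In part 3, let $\mathcal C=\{\mu\}$. The subspace $\mathfrak a$ meets the relative interior of $\operatorname{clconv}\mathcal S$ at $\mu_0$. The section is the simple $r$-dimensional polytope $\operatorname{conv}(W\mu)$, so [NN94, Proposition 2.3.6] applies. ∎

## 9. Some Special Cases

- **Eigenvalues.** Let $\mathcal S\subseteq\mathbb S^n$ be nonempty and defined by $q$ arbitrary linear inequalities on the ordered eigenvalues. The lift has parameter $q+O(n)$. For $q=O(n)$, path following takes $O(\sqrt n\log(1/\varepsilon))$ steps, as it does for the single constraint $X\succeq0$. The standard semidefinite lift gives $O(n\log(1/\varepsilon))$.
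- **Singular values.** For real or complex $m\times n$ matrices, the added parameter is $O(\min\{m,n\})$.
- **Signed singular values.** The added parameter is $O(n)$. The choice $\mathcal C=\{(1,\dots,1)\}$ gives an $O(n)$-barrier for $\operatorname{conv}SO(n)$.
- **Reordering.** The added parameter is $O(n)$, although linear programming lifts need $\Omega(n\log n)$ inequalities in the worst case.

## 10. An Example

The Lie-type hypothesis cannot simply be dropped. On $\mathbb E=\mathbb R\times\mathbb R^d\times\mathbb R$, let
$$\lambda(u,v,u'):=\big(\|(u,v_+)\|_2,\ \|(u',v_-)\|_2\big),\qquad\mathcal K=\mathbb R^2_+ .$$
This map comes from Moreau's decomposition. Equidistant decompositions with such non-manifold fibres are studied in [KL20].

Property (P1) follows from the Cauchy–Schwarz inequality. For (P2), rescale $(u,v_+)$ and $(u',v_-)$ separately, and use the scalar coordinate when one of them vanishes.

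We use the following lower bound [Nes18, Theorem 5.4.1]. Let $z$ be an interior point of a closed convex set with recession directions $p_i$, and let $a_i,b_i>0$. If no $z-b_ip_i$ is interior and $z-\sum_ia_ip_i$ lies in the set, then every barrier has parameter at least $\sum_ia_i/b_i$.

Apply this to $\mathcal N$, with $u=u'=0$ and coordinates $(v,\mu_1,\mu_2)$. Take
$$z=(-T\mathbf 1,\,1,\,Td+1),\qquad p_i=(-e_i,0,1),\qquad a_i=T,\qquad b_i=T+1 .$$
Letting $T\to\infty$ shows that every barrier for $\mathcal N$ has parameter at least $d$, although $n=2$. For $\mathcal C=\{1\}\times\mathbb R_+$, the same points give the same bound for $\mathcal L$ and for $\operatorname{clconv}\mathcal S$.
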